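# Decentralized Fictitious Play Tolerates a Worst-Case Distance of $N^{-\Theta(NK)}$ from Potential Games with $N\ge 12$ Agents and $K$ Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close a game must be to a potential game to guarantee that decentralized fictitious play (DFP) ends among approximate Nash equilibria. Consider $N$ agents with $K$ actions each and utilities in $[0,1]$. Under the usual network assumptions, a distance of at most $\epsilon^4N^{-16NK}$ places all limit points of the empirical frequencies in one connected set of $\epsilon$-equilibria. Conversely, for $N\ge12$ and large $NK$, we construct games with finitely many equilibria, within $N^{-cNK}$ of a potential game, in which the Nash gap exceeds an absolute constant infinitely often. The construction assumes a specified common prior, common tie-breaking, and network weights that are symmetric within teams of agents, as on the uniformly weighted complete graph. It also applies to standard fictitious play (FP).

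## I. Introduction

Learning rules for networked agents are usually analyzed in potential games, where one function records the incentives of all agents [1]. In these games FP approaches the set of Nash equilibria (NE) [2]. Since an exact potential is rarely available, Candogan, Ozdaglar and Parrilo [3] studied games at distance $\delta$ from a potential game. They showed that better-response dynamics end among the $K^N\delta$-equilibria, and that FP ends near an equilibrium if the equilibria are finite in number and $\delta$ is small. Aydın, Arefizadeh and Eksin [4], [5] carried the analysis of FP over to time-varying networks. In [3] and [5], the meaning of "small" for FP depends on the shape of the approximate equilibrium sets of the game at hand. It is natural to hope for a condition on $\delta$, $N$ and $K$ alone, comparable to the one for better responses.

Earlier lower bounds do not address this question. FP can keep a constant Nash gap in general games [6]. In exact potential games it can take exponential [7] or doubly exponential [8] time, by following a path through at most $K^N$ pure profiles. For biased subgradient methods, [9] bounds the limiting error by a power of the bias, with constants that depend on the objective.

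We show that such a condition exists (Theorem 1). For $N\ge12$ and a small fixed accuracy, the best possible one is $\delta\le N^{-\Theta(NK)}$ (Theorem 2 and Corollary 1). As $NK$ grows, this is smaller than every fixed power of $K^{-N}$. The worst case occurs on symmetric networks, and the example is a train of gears built from mixed strategies. A tiny non-potential force turns the fastest wheel, while the slowest wheel repeatedly lifts and drops a load of constant size.

Theorem 1 combines a level-crossing argument, as in [9], with a quantitative Sard estimate in the style of [10], [11]. To obtain gear ratios of order $\sqrt N$ from multilinear utilities, Theorem 2 borrows codes with many disjoint recovery sets from coding theory [12].

## II. Near-Potential Games

A game has $N\ge2$ agents, a common action set $\{1,\dots,K\}$ with $K\ge2$, and utilities $u_i$. Functions of action profiles are extended to mixed profiles $\sigma$ by taking expectations. The extensions are exactly the *multi-affine* functions, that is, those affine in each agent's strategy.

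**Definition 1 (Near-Potential Games [3]).** A game is $\delta$-near-potential if there is a function $\phi$ such that, for all $i$, $a$ and $a_i'$,
$$\big|u_i(a_i',a_{-i})-u_i(a)-\phi(a_i',a_{-i})+\phi(a)\big|\le\delta .$$

**Definition 2 (Nash Gap).** Let $G_i(\sigma)=\max_{a_i}u_i(a_i,\sigma_{-i})-u_i(\sigma)$. The Nash gap is $G=\max_iG_i$, and the set of $\epsilon$-equilibria is $\Sigma_\epsilon=\{G\le\epsilon\}$.

## III. Decentralized Fictitious Play

We use the algorithm of [5]. Agent $i$ holds an estimate $\upsilon^i_{j,t}$ of the empirical frequency $f_{j,t}$ of agent $j$, starting from a common prior $\upsilon^i_{j,0}=f_{j,0}$. Actions are identified with unit vectors. In round $t\ge1$, agent $i$ takes three steps.

1. It plays a best response $a_{i,t}$ to $\upsilon^i_{-i,t-1}$.
2. It sets $\upsilon^i_{i,t}=f_{i,t}=f_{i,t-1}+(a_{i,t}-f_{i,t-1})/t$.
3. For $j\ne i$, it replaces its estimate of $j$ by an average of the current estimates of $j$, with weight $w^i_{jl,t}$ on that of agent $l$.

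Standard FP uses $\upsilon^i_{j,t}=f_{j,t}$ instead.

**Assumption 1.** The edges that are present infinitely often form a connected graph, and each is present at least once in any $T_B$ consecutive rounds. The weights in step 3 sum to one. They are at least $\eta>0$ on agent $i$ and its current neighbors, and zero elsewhere.

**Lemma 1 (cf. [13]).** *Under Assumption 1, $\upsilon^i_{j,t}$ is a convex combination of $f_{j,0},\dots,f_{j,t}$. Moreover, $\|\upsilon^i_{j,t}-f_{j,t}\|_1\le\varepsilon_t$ for a sequence $\varepsilon_t\to0$ that depends only on $N$, $\eta$ and $T_B$.*

*Proof.* The first claim follows by induction. Within $NT_B$ rounds, agent $j$'s own entry reaches every agent with weight at least $\eta^{NT_B}$. Over such a window starting at time $t$, the largest error is therefore multiplied by at most $1-\eta^{NT_B}$, and then increased by at most $4NT_B/t$. ∎

**Definition 3 (Tolerance).** The tolerance $\delta^*(N,K,\epsilon)$ is the supremum of all $\delta$ such that $\limsup_tG(f_t)\le\epsilon$ for every run of DFP under Assumption 1, in every $\delta$-near-potential game with utilities in $[0,1]$.

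## IV. Convergence of DFP in Near-Potential Games

### A. Preliminaries

For a multi-affine function $\phi$, let
$$W(\sigma)=\sum_{i,a}\sigma_{ia}\big(\phi(a,\sigma_{-i})-\phi(\sigma)\big)^2,\qquad B=4NK\,2^N(4N+2)^{NK+2}.$$

**Lemma 2.** *For every $\gamma\ge0$, the set $\phi(\{W\le\gamma\})$ has Lebesgue measure at most $B\sqrt\gamma$.*

*Proof.* Substitute $\sigma_{ia}=y_{ia}^2$. Then $\phi$ and $W$ become polynomials of degrees at most $2N$ and $4N+2$. Add a variable $y_0$, and put
$$p_0=W+y_0^2-\gamma,\qquad p_i=\sum_ay_{ia}^2-1\quad(1\le i\le N).$$
Let $Z\subset\mathbb R^{NK+1}$ be their common zero set. We must bound the measure of $\phi(Z)$. By Sard's theorem and monotonicity in $\gamma$, we may assume that the gradients of $p_0,\dots,p_N$ are independent on $Z$. Then $Z$ is a compact manifold of dimension $NK-N$.

Choose a regular value $b$ of the map
$$Z\times\mathbb R^{N+2}\to\mathbb R^{NK+1},\qquad (y,\mu)\mapsto\sum_{i=0}^N\mu_i\nabla p_i(y)+\mu_{N+1}\nabla\phi(y).$$
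Its preimage $\mathcal C$ is a one-dimensional manifold. If $c\in\phi(Z)$ is a regular value of $\phi|_Z$, a maximizer of $b\cdot y$ on $Z\cap\{\phi=c\}$ has Lagrange multipliers, so $c\in\phi(\mathcal C)$. Hence $\phi(Z)$ has measure at most $\int_{\mathcal C}|d\phi|$.

On $Z$ we have $\sum_ay_{ia}\,dy_{ia}=0$ for each $i$, which gives
$$|d\phi|=\Big|\sum_{i,a}2y_{ia}\big(\phi(a,\sigma_{-i})-\phi(\sigma)\big)dy_{ia}\Big|\le2\sqrt\gamma\sum_{i,a}|dy_{ia}|.$$
For almost every $c'\in[-1,1]$, the points of $\mathcal C$ with $y_{ia}=c'$ are nonsingular solutions of a square polynomial system. This system has one linear equation, $N$ quadratic equations, and $NK+2$ equations of degree at most $4N+2$. By Bézout's theorem there are at most $2^N(4N+2)^{NK+2}$ such points. Integrating over $c'$ bounds $\int_{\mathcal C}|dy_{ia}|$ by twice that number. Summing over $(i,a)$ finishes the proof. ∎

### B. Convergence Analysis

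Late in a run, the potential can fall only at approximate equilibria. Lemma 2 limits how far it can fall there.

**Theorem 1.** *Suppose Assumption 1 holds. In a $\delta$-near-potential game with utilities in $[0,1]$, the limit points of $\{f_t\}$ lie in one connected component of $\Sigma_\epsilon$, where $\epsilon=N^{4NK}\delta^{1/4}$.*

*Proof.* We may assume $\delta\le1$. As in [4], Taylor expansion and Lemma 1 give, for $t\to\infty$,
$$\phi(f_{t+1})-\phi(f_t)\ge\frac{\sum_iG_i(f_t)-N\delta-o(1)}{t+1}.\tag{1}$$

Every level $c$ strictly between $\liminf\phi(f_t)$ and $\limsup\phi(f_t)$ is crossed downward infinitely often. By (1), a limit point $\sigma$ of these crossings has $\phi(\sigma)=c$ and $\sum_iG_i(\sigma)\le N\delta$. Unilateral differences of $\phi$ are at most $2$, so
$$W(\sigma)\le2\sum_i\big(\max_a\phi(a,\sigma_{-i})-\phi(\sigma)\big)\le4N\delta.$$
Lemma 2 now yields
$$\limsup\phi(f_t)-\liminf\phi(f_t)\le2B\sqrt{N\delta}.\tag{2}$$

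Let $g=\limsup G(f_t)\le1$. The gap changes by at most $2N/(t+1)$ per round. Start at a late time when it is nearly $g$, and sum (1) until $\log t$ has grown by $g/(2N)$. The potential rises by at least $g^2/(4N)-\delta/2-o(1)$. Comparing with (2) gives
$$g^4\le100N^3B^2\delta\le N^{16NK}\delta,$$
where we used $B\le N^{6.5NK}$ and $100N^3\le N^{2.5NK}$. Finally, the set of limit points is connected because $f_{t+1}-f_t\to0$. ∎

In particular, if $\Sigma_\epsilon$ is contained in disjoint balls around the equilibria, DFP ends around a single NE.

## V. Non-Convergence of DFP in Near-Potential Games

### A. Preliminaries

Let $N\ge12$ and $M=\lfloor(N-8)/4\rfloor$. We partition the agents into the following *teams*:

- $M$ *gear teams* of four agents each;
- three pairs, called the *first switch*, the *second switch* and the *load*;
- singletons, namely the *starter*, the *clock* and at most three idle agents.

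A game is *team-symmetric* if it is invariant under all permutations of the agents within teams. These games form a linear space.

**Assumption 2.** There is a permutation $\pi$ whose cycles are the teams, such that $w^{\pi i}_{\pi j\,\pi l,t}=w^i_{jl,t}$. The prior puts probability one on action $K$ for every agent. Ties go to the action with the lowest index.

The condition on the weights holds for the uniformly weighted complete graph, and for the uniformly weighted star centered at the starter. In a team-symmetric game, Assumption 2 and induction on $t$ show that teammates always play the same action.

The next lemma adapts the classical genericity argument [14] to this space of games.

**Lemma 3.** *Almost every team-symmetric game has finitely many NE.*

*Proof.* Partition the mixed profiles according to their supports and according to which teammates have equal strategies. On a part of dimension $m$, indifference on the supports imposes $m$ linear conditions on the game, counting equal teammates once. We claim that they are independent.

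Associate with agent $j$ the linear form $L_j=\sum_a\sigma_{ja}Y_{\mathrm{team}(j),a}$ in indeterminates $Y$. The expected utility of an action of agent $i$ pairs a free vector of utilities with the coefficients of $\prod_{j\ne i}L_j$. For teammates with distinct strategies these products are linearly independent, because reciprocals of pairwise non-proportional linear forms are. This proves the claim.

The pairs of a game and one of its equilibria therefore form a semialgebraic set of dimension at most that of the space of games. Its fiber over almost every game is finite. ∎

From now on, $c$, $C$ and the constants in $O(\cdot)$ are absolute. We choose a small absolute constant $\tau>0$, then a much smaller absolute constant $\kappa>0$, and then assume that $NK$ is large. In the estimates of Lemmas 4–7, the constants do not depend on $\tau$ or $\kappa$. Put $\beta=(NK)^{-10}$.

### B. Construction of the Game

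**Coordinates.** Suppose for now that the members of gear team $m$ share a strategy $x_m$. Describe $x=(x_m)$ by
$$\xi_{m,a}=8a^2x_{m,a}-2,\qquad1\le a<K.$$
Then $|\xi_{m,a}|\le8a^2$. Since $\sum_a1/(2a^2)<1$, every $\xi$ with $\|\xi\|_\infty\le2$ is feasible. Norms of states and directions refer to these coordinates.

If $M<400$, call all gear teams *plain*. Otherwise choose a prime $p\in[\sqrt M/4,\sqrt M/2]$. Label $p^2$ teams by the points $q$ of $\mathbb F_p^2$, and another $p^2$ teams by its non-vertical lines $\ell$. The remaining teams, at least $M/2$ of them, are plain. For each $a$, define
$$e_{\ell,a}=p\,\xi_{\ell,a}-\sum_{q\in\ell}\xi_{q,a},\qquad\zeta_{q,a}=\xi_{q,a}+\frac1p\sum_{\ell\ni q}e_{\ell,a}.\tag{3}$$
We call the $\zeta_{q,a}$ *coded* variables. Each is the average of $p$ *readings*
$$\xi_{q,a}+e_{\ell,a}=p\,\xi_{\ell,a}-\sum_{q'\in\ell\setminus\{q\}}\xi_{q',a},\qquad\ell\ni q.\tag{4}$$
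Two lines through $q$ have no other common point, so these readings use disjoint sets of teams.

**Wheels.** We pair real variables into complex numbers $z_0,\dots,z_n$, called wheels. List the plain coordinates in order of increasing $a$. The first two form $z_n=X+\mathrm iY$, and the following pairs form $z_0,\dots,z_{n_1}$. Pairs of coded variables, if there are any, form $z_{n_1+1},\dots,z_{n-1}$.

Let the vector $e$ consist of all $e_{\ell,a}$ and the at most two unpaired variables. By (3), $(z,e)$ is a linear coordinate system, and
$$\|\xi\|_\infty\le\max_k|z_k|+3\|e\|_\infty.\tag{5}$$

The ratio $d_k$ is $2$ if $z_{k-1}$ is plain, and $(p-1)/2\ge2$ if it is coded. Put $D_0=1$, $D_k=d_1\cdots d_k$ and $D=D_n$. Then
$$n_1\ge cNK,\qquad D\ge N^{cNK}.\tag{6}$$
For $M<400$, the second bound follows from the first because $N$ is bounded. For $M\ge400$, there are at least $cNK$ coded wheels, each contributing a ratio of at least $N^c$.

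Let $x^*$ be the state with $e=0$ and all $z_k=1$. Define the polynomials
$$J_0=(|z_0|^2-1)^2,\qquad J_k=(|z_k|^2-1)^2+|z_k-z_{k-1}^{d_k}|^2\quad(k\ge1),$$
$$\Pi=\sum_{k=0}^n\frac{J_k}{D_k}+\beta\|e\|_2^2,\qquad Q=\beta\|x-x^*\|_2^2,$$
$$H=\frac{3-|z_0|^2}{2}\operatorname{Re}z_0-\operatorname{Im}z_0\sum_{k=1}^n\frac{\operatorname{Im}(z_k\bar z_{k-1}^{\,d_k})}{D_k}.$$
The penalty $\Pi$ vanishes on the closed curve $z_k=\exp(\mathrm iD_k\Theta)$, $e=0$, and there $H=\cos\Theta$. The sum in $H$ will pass the force of the load from the slowest wheel to the fastest.

**Lemma 4.** *There are team-symmetric multi-affine functions $\tilde\Pi,\tilde H,\tilde Q$ of the $4M$ gear agents' strategies, bounded by an absolute constant, with the following properties when teammates agree. First, $\tilde Q=Q$. Second, $\tilde\Pi-\Pi$ and $\tilde H-H$ vanish on $\{e=0\}$ together with their first derivatives. Third, the derivatives of these two differences in $(z,e)$, up to order three, have norm at most $\beta^4$.*

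*Proof.* Expand the terms involving wheels into real monomials. Count a power of one coded variable as one factor, and count plain variables with multiplicity. By inspection, each monomial has at most four factors, and each coded exponent is at most $p$. Each square in $Q$ and in $\beta\|e\|_2^2$ counts as two affine factors.

Number the members of each gear team from one to four. Evaluate the $j$th factor of a monomial on the $j$th members of the teams. Replace a power $\zeta_{q,a}^m$ by the average of all products of $m$ distinct readings (4). No agent then occurs in two factors of a product, so the result is multi-affine. Finally, average over all permutations within teams. This last step changes nothing when teammates agree.

The readings of $\zeta_{q,a}$ differ from it by linear functions of $e$ that sum to zero. Hence the replacement of $\zeta_{q,a}^m$ introduces no term of order zero or one in $e$. This proves the first two properties.

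A plain wheel $z_k$ is $O((k+1)^2)$ in size. The terms of $\tilde\Pi$ and $\tilde H$ with only plain wheels are thus bounded by $C\sum_k(k+1)^82^{-k}$. The terms with coefficient $\beta$ sum to at most $C\beta(NK)^5$.

Every remaining term has a factor $1/D_k\le2^{-n_1}$. It has degree $O(p)$ in affine functions bounded by $16pK^2$, and its coefficients have total size at most $C^p$. Before and after the replacement, the sum of these terms and its derivatives up to order three are therefore at most $2^{-n_1}(NK)^{Cp}$. By (6) and $p\le\sqrt N$, this is below $\beta^4/2$ for large $NK$. ∎

**Utilities.** For an agent $i$ outside the gear teams, call action 1 *on* and all other actions *off*. Let $o_i$ be its probability of being on. Let $s_1$ and $s_2$ be the products of the $o_i$ over the first and the second switch, respectively. Let $\lambda_1,\lambda_2\in[-1,1]$ be the values of $2o_i-1$ for the two load agents. The potential is
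$$\phi=-(1-s_1)\tilde Q-s_1\tilde\Pi+\kappa s_2\Big(\frac{\lambda_1+\lambda_2}2\tilde H+\frac{\lambda_1\lambda_2}4\Big)+L(s_1+s_2),\tag{7}$$
where $L\ge2+\sup(|\tilde Q|+|\tilde\Pi|+|\tilde H|)$ is an absolute constant.

Agent $i$ has utility $\phi+\chi_i/D$, where $\chi_i$ is the sum of the entries below that apply to it. The table contains a small parameter $\vartheta>0$ and a large integer $T$.

| Agent $i$ | Contribution to $\chi_i$ |
|---|---|
| starter | $o_i$ |
| clock | $o_i\,(o_{\rm starter}-1/2)$ |
| in the first switch | $o_i\,(o_{\rm clock}-1+1/(2T))$ |
| in the second switch | $o_i\,(s_1-1+\vartheta/2)$ |
| in the team holding $Y$ | $\kappa s_2\,Y_i\bar X_{-i}/2$ |
| in the team holding $X$ | $-\kappa s_2\,X_i\bar Y_{-i}/2$ |

Here $X_i,Y_i$ are computed from agent $i$'s strategy, and $\bar X_{-i},\bar Y_{-i}$ are averages over the agents other than $i$ that hold the coordinate. The coordinates $X$ and $Y$ have index $a\le2$, so $\chi_i=O(1)$. The game is thus team-symmetric and $O(1/D)$-near-potential, and its utilities are $O(1)$.

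We also allow an arbitrary small team-symmetric perturbation of the utilities. For fixed $N,K,\eta,T_B$, we now write $o(1)$ for a quantity that can be made arbitrarily small, uniformly in $t\ge T$, by choosing first $\vartheta$ small, then $T$ large, and then the perturbation small.

### C. Analysis of the Trajectory

Suppose Assumptions 1–2 hold. Let $x_t$ be the empirical frequency of the gear teams and $b_t$ their next joint action, so that $x_{t+1}=x_t+(b_t-x_t)/(t+1)$. We evaluate $s_1$, $s_2$ and $\lambda=\lambda_1=\lambda_2$ at $f_t$. Differentials are taken in $x$ only.

By symmetry, the derivative of $\phi$ in one gear agent's strategy is a quarter of its derivative in the team's common strategy. Therefore $b_t$ maximizes the linear form
$$-(1-s_1)\,dQ-s_1\,d\tilde\Pi+\kappa s_2\lambda\,d\tilde H+\frac{2\kappa s_2}D(X\,dY-Y\,dX)\tag{8}$$
over all feasible displacements $b-x_t$, up to an error caused by the estimates and the perturbation. By Lemma 1, this error is $o(1)$ for $t\ge T$.

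We first describe (8) on the tube $\mathcal T=\{\Pi\le\tau/D\}$.

**Lemma 5.** *There is a smooth map $\Theta:\mathcal T\to\mathbb R/2\pi\mathbb Z$ with $D\Theta=\arg z_n$ and $\tilde H=\cos\Theta+O(\Pi)$. Put*
$$P=\tilde\Pi-\kappa s_2\lambda(\tilde H-\cos\Theta),\qquad R=\kappa s_2\big(2|z_n|^2-\lambda\sin\Theta\big).$$
*On $\mathcal T$ we have $\Pi/2\le P\le2\Pi$ and $\kappa s_2/2\le R\le4\kappa$. For $s_1=1$, the form (8) equals $F=-dP+R\,d\Theta$, and*
$$\max_bF[b-x]\ge c_0\Big(\frac\Pi{\sqrt\tau}+\frac RD\Big)\tag{9}$$
*for an absolute constant $c_0>0$.*

*Proof.* On $\mathcal T$ we have $J_k\le\tau$ for every $k$, and $\|e\|_2^2\le\tau/(\beta D)\le\tau$. Hence
$$\rho_k=\log|z_k|,\qquad\gamma_k=\log\big(z_k/z_{k-1}^{d_k}\big),\qquad g_k=\operatorname{Im}\gamma_k$$
are $O(\sqrt\tau)$, where we take the principal logarithm. Both $J_k$ and $\operatorname{Im}(z_k\bar z_{k-1}^{\,d_k})$ are smooth functions of $(\rho_k,\gamma_k)$, and these functions do not depend on $d_k$. The first is $4\rho_k^2+|\gamma_k|^2$ plus terms of order three, with $\gamma_0=0$. The second is $g_k$ plus terms of order two.

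Set $\omega_n=0$ and $\omega_{k-1}=(\omega_k-g_k)/d_k$, and define $\Theta=\arg z_0-\omega_0$. Induction gives
$$z_k=\exp\big(\rho_k+\mathrm i(D_k\Theta+\omega_k)\big),\qquad|\omega_k|\le\max_j|g_j|,\qquad\omega_0=-\sum_{k\ge1}\frac{g_k}{D_k}.$$
In particular $D\Theta=\arg z_n$. By the Cauchy–Schwarz inequality, $\omega_0^2=O(\Pi)$.

We use two directions.

- Along $h$, each $\log z_k$ changes at rate $-(\rho_k+\mathrm i\omega_k)$, and $e$ changes at rate $-e$. Thus $\Theta$ is fixed, while all $\rho_k,\gamma_k,\omega_k$ contract at unit rate. We have $d\Pi[h]=-(2+O(\sqrt\tau))\Pi$ and, by (5), $\|h\|_\infty=O(\sqrt\tau)$.
- Along $r$, each $\log z_k$ changes at rate $\mathrm iD_k/D$, and $e$ is fixed. Thus only $\Theta$ changes. We have $d\Theta[r]=1/D$, $d\Pi[r]=0$ and $\|r\|_\infty=O(1)$.

The sum in $H$ equals $-\omega_0+S$, where $S$ collects the second-order terms. Hence $S$ and $dS[h]$ are $O(\Pi)$, and $dS[r]=0$. Apart from the term $-S\operatorname{Im}z_0$, the difference $H-\cos\Theta$ equals
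$$\frac{3\exp(\rho_0)-\exp(3\rho_0)}2\cos(\Theta+\omega_0)+\omega_0\exp(\rho_0)\sin(\Theta+\omega_0)-\cos\Theta.$$
For every $\Theta$, this expression and its first derivatives vanish at $\rho_0=\omega_0=0$. So $H-\cos\Theta$ and its derivatives along $h$ and $r$ are $O(\Pi)$.

By Lemma 4 and Taylor's theorem, $\tilde\Pi-\Pi$, $\tilde H-H$ and their derivatives along $h$ and $r$ are at most $\beta^2\|e\|_2^2\le\beta\Pi$ in absolute value. Hence $P-\Pi$ and its derivatives along $h$ and $r$ are $O(\kappa\Pi)$. This gives the claims on $\tilde H$ and $P$.

The bounds on $R$ follow from $|z_n|^2=1+O(\sqrt\tau)$. The formula for $F$ follows from $X\,dY-Y\,dX=D|z_n|^2d\Theta$. Combining the estimates,
$$F[h/\sqrt\tau+r]\ge\Pi/\sqrt\tau+R/D.$$
By (5), $\|\xi\|_\infty\le3/2$ on $\mathcal T$. The point $x+c_0(h/\sqrt\tau+r)$ is therefore feasible for a small absolute $c_0$, which proves (9). ∎

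The starter, the clock and the switches serve only to bring the run into the tube.

**Lemma 6.** *There is $t_1\ge T$ such that $x_{t_1}=x^*+o(1)$, and $s_1>1-\vartheta$ for all $t\ge t_1$. Moreover, $s_2\to1$ as $t\to\infty$.*

*Proof.* The starter is always on. The clock is off in round 1 and on in all late rounds. Up to time $T$, every estimate of the clock's frequency is therefore at most $1-1/T$.

By the choice of $L$, a switch agent's gain in $\phi$ from being on is its estimate of its partner's frequency, multiplied by a number that is at least one. This gain is never negative, and it is zero until the partner has been on. The table now gives three facts.

- The first switch is off up to time $T$, and on in all late rounds. Let $t_1$ be the first time with $s_1>1-\vartheta$.
- From $t_1$ onward, the first switch gains at least $1/2-O(1/D)$ from being on. It stays on, so $s_1$ does not decrease.
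- The second switch is off up to time $t_1$, and on in all late rounds.

Each of these comparisons has a positive margin, so it survives a small perturbation.

It remains to locate $x_{t_1}$. For $t<T$, the form (8) is $-dQ$. Comparing $b_t$ with $x^*$ gives
$$(t+1)Q(x_{t+1})\le tQ(x_t)+\mathrm{err}_t.$$
Here $\mathrm{err}_t$ is at most a constant depending on $N$ and $K$, times the sum of $\varepsilon_t$, $1/t$ and the size of the perturbation. Summing over $t$ yields $x_T=x^*+o(1)$.

For $T\le t<t_1$, the form (8) is $-dE$, where $E=(1-s_1)Q+s_1\tilde\Pi$ and $1-s_1\ge\vartheta$. Near $x^*$, the function $\tilde\Pi$ is nonnegative, and it vanishes at $x^*$. Hence $E$ is strongly convex on a ball around the interior point $x^*$, with minimum zero at $x^*$. The radius of the ball and the constants $c',C'>0$ below depend only on $N,K,\vartheta$.

In this ball $E$ is comparable to $\|x-x^*\|_2^2$. Comparing $b_t-x_t$ with a displacement of length $1/2$ in the direction of $x^*$ gives
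$$(t+1)(E_{t+1}-E_t)\le-c'\|x_t-x^*\|_2+C'\|x_t-x^*\|_2^2+o(1),$$
where the quadratic term accounts for the change in $s_1$. In this proof the $o(1)$ terms can be made small with $\vartheta$ held fixed. Within a smaller ball, $E$ therefore decreases unless $x_t=x^*+o(1)$. It follows that $x_t=x^*+o(1)$ up to time $t_1$. ∎

Once inside the tube, the wheels turn forever.

**Lemma 7.** *For all $t\ge t_1$, $\Pi(x_t)\le6\kappa/D$. Lift $\Theta(x_t)$ to real numbers $\Theta_t$ by continuity. Then $|\Theta_{t+1}-\Theta_t|\le C/(D(t+1))$. For large $t$, there is an increasing sequence $\Psi_t\to\infty$ with $|\Psi_t-\Theta_t|\le12/D$.*

*Proof.* For $t\ge t_1$ and $x_t\in\mathcal T$, the form (8) differs from $F$ by $o(1)$. So $F[b_t-x_t]$ is at least the right side of (9), minus $o(1)$.

The variables $z_n,\lambda,s_2$ change by $O(1/(t+1))$ per round. In particular $d\Theta[b_t-x_t]=O(1/D)$. The partial derivatives of $P$ in $\lambda$ and $s_2$ are $O(\kappa\Pi)$. Using $dP=R\,d\Theta-F$, we obtain
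$$(t+1)(P_{t+1}-P_t)\le-\frac{c_0\Pi}{\sqrt\tau}+C\kappa\Pi+\frac{C\kappa}D+o(1).$$
Since $\tau$ is small, $P$ decreases whenever $\Pi\ge\kappa/D$. Otherwise $P\le2\kappa/D$. Now $P_{t_1}=o(1)$, and each step has size $o(1)$. By induction, $P_t\le3\kappa/D$ and $\Pi(x_t)\le6\kappa/D<\tau/(2D)$ for all $t\ge t_1$. This proves the first two claims.

For large $t$ we have $s_2\ge1/2$, so $R\ge\kappa/4$. Put $\Psi_t=\Theta_t-P_t/R_t$. Then $|\Psi_t-\Theta_t|\le12/D$. Since $R$ changes by $O(\kappa/(t+1))$ per round,
$$(t+1)(\Psi_{t+1}-\Psi_t)\ge\frac{F[b_t-x_t]-C\Pi}{R}-o(1)\ge\frac{c_0}{2D}.$$
The last step uses (9) and $c_0/\sqrt\tau\ge C$. The harmonic series diverges, so $\Psi_t\to\infty$. ∎

We can now state the main result.

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ and $n_0$ with the following property. Let $N\ge12$, $K\ge2$ and $NK\ge n_0$, and fix $\eta$ and $T_B$. The space of team-symmetric games has a nonempty open subset in which:*

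1. *every game has utilities in $[0,1]$ and is $N^{-cNK}$-near-potential;*
2. *almost every game has finitely many NE;*
3. *every run of DFP under Assumptions 1–2 has $\limsup_tG(f_t)\ge\epsilon_0$, and some agent's frequency of action 1 is infinitely often at most $0.05$ and infinitely often at least $0.95$.*

*Item 3 also holds for standard FP with the same prior and tie-breaking rule.*

*Proof.* By (7), a load agent's advantage of on over off is $\kappa s_2(\tilde H+\lambda/2)+o(1)$. By Lemmas 5 and 7, $|\tilde H-\cos\Psi_t|=O(1/D)\le0.01$ for large $t$. Consider one late revolution of $\Psi_t$.

While $\cos\Psi_t\le-0.6$, the load is off. By Lemma 7, $\log t$ grows by at least $cD$ during this interval, so $\lambda\le-0.9$ at its end. The load then stays off while $\cos\Psi_t\le0.4$, because $\tilde H+\lambda/2\le-0.04$. Similarly, the load is on while $\cos\Psi_t\ge0.6$, and $\lambda\ge0.9$ at the end of that interval.

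Thus $\lambda$ passes from at most $-0.9$ to at least $0.9$ while $\cos\Psi_t>0.4$, apart from possibly one initial step. At some time in between, $|\lambda|\le2/t$ and $\tilde H\ge0.39$. A load agent's empirical frequency then puts about half its mass on off, and $s_2$ is close to one. Hence $G(f_t)\ge\kappa/6$. This happens in every late revolution.

The utilities are $O(1)$. A fixed affine rescaling puts them in $[0,1]$ and changes the gap by an absolute factor, which gives item 3. Item 1 follows from (6), after decreasing $c$. The argument allows every sufficiently small team-symmetric perturbation, so it covers an open set, and Lemma 3 gives item 2. Standard FP is the case of exact estimates. ∎

**Corollary 1.** *For $N\ge12$, $K\ge2$, $NK\ge n_0$ and $0<\epsilon<\epsilon_0$,*
$$\epsilon^4N^{-16NK}\le\delta^*(N,K,\epsilon)\le N^{-cNK}.$$

*Proof.* Combine Theorem 1 with Theorem 2 on the uniformly weighted complete graph. ∎

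The ratio of $\log N^{NK}$ to $\log K^N$ tends to infinity with $NK$. Consequently, no bound of the form $\limsup_tG(f_t)\le(K^N)^C\delta^\alpha$, with fixed $C,\alpha>0$, holds for DFP or for FP. Better-response dynamics satisfy the analogous bound with $C=\alpha=1$ [3].

Almost all games of Theorem 2 meet the finiteness assumption of [5]. We do not claim that they meet its assumption on the separation of approximate equilibria. They show how strong a condition on $\delta$, $N$ and $K$ must be in order to replace that assumption.

## VI. Conclusion

For $N\ge12$ agents, large $NK$ and a small fixed accuracy, the worst-case distance from a potential game that DFP tolerates is $N^{-\Theta(NK)}$. The guarantee holds on every network satisfying Assumption 1, and the matching example applies even with perfect information. The example relies on teammates acting identically, and it remains open whether breaking this symmetry increases the tolerance. We have not treated the lower bound for $N<12$ or optimized the dependence on $\epsilon$.
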